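\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\BM}{\mathbf{W}}

\title{A Short Proof of the Joint FCLT for Sample Quantile and\\ Measures of Dispersion for Functionals of Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof, under weaker hypotheses, of the functional central limit theorem (FCLT) of Br\"autigam and Kratz for the sample quantile and the $r$-th absolute centred sample moment of a near-epoch dependent functional of a $\phi$-mixing process. The key observation is that both estimators need to be linearised only up to a small \emph{relative} error. For the moment, this follows from convexity. For the quantile, it follows from monotonicity and one variance bound. The proof relies only on the ergodic theorem, the martingale FCLT and the covariance inequality for $\phi$-mixing.
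\end{abstract}

\section{Introduction and framework}

This note concerns the joint fluctuations of a sample quantile and a measure of dispersion, computed from a growing sample of a stationary process. Br\"autigam and Kratz \cite[Theorem~3]{BK} showed that, for near-epoch dependent functionals of $\phi$-mixing processes, these fluctuations converge to a planar Brownian motion.

Their proof has three main inputs. The first is Wendler's Bahadur representation \cite{Wendler}, which rests on fourth moment inequalities, an iterated logarithm bound obtained by coupling, and Vervaat's inversion theorem. The second is an expansion of the sample moment, adapted from \cite{Segers} and \cite{BDK}. The third is the FCLT of de Jong and Davidson \cite{DJD} for near-epoch dependent arrays.

Other approaches to the quantile are available. Vogel and Wendler \cite{VW} prove an FCLT for $U$-quantiles of near-epoch dependent data, and Volgushev and Shao \cite{VS} derive such limits from the weak convergence of the whole sequential empirical process. The simplest approach is Ghosh's second moment argument \cite{Ghosh}, extended to strongly mixing data by Sharipov and Wendler \cite{SW}. However, it gives a remainder $o_P(n^{-1/2})$ at a single sample size, whereas an FCLT requires control of all sample sizes up to $n$ at once.

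We show that second moments suffice for the FCLT too. With $w_n$ the linear term in Bahadur's representation \cite{Bahadur}, we prove only that the remainder is almost surely $o(|w_n|+n^{-1/2})$. This requires no rate of convergence for $w_n$ or for the sample quantile. Nor does it require coupling, chaining, or any maximal, exponential or fourth moment inequality.

The techniques are classical. The quantile is treated by Etemadi's method of geometric subsequences \cite{Etemadi}, applied jointly to the sample size and to the length of an interval, followed by an inversion as in \cite{Ghosh}. We have not seen this combination used for the Bahadur representation. The expansion of the moment is due to Segers \cite[Lemma~2.1]{Segers} for $r=1$. We obtain it for all $r$ by the usual argument that slopes of converging convex functions converge. The FCLT for partial sums is essentially \cite[Theorem~21.1]{Billingsley}. We include a proof, by the mixingale estimate of McLeish \cite{McLeish} and the martingale decomposition of Gordin \cite{Gordin}.

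\medskip
We now fix the framework. Let $(Z_n)_{n\in\Z}$ be strictly stationary, let $\F_j^k=\sigma(Z_i: j\le i\le k)$, and write $\E_j=\E[\,\cdot\mid\F_{-\infty}^j]$. A \emph{functional} is a random vector $\xi=g(Z_k,k\in\Z)$ with $g$ measurable. It generates the stationary sequence $\xi_i=g(Z_{i+k},k\in\Z)$. Vectors and matrices carry the Euclidean norm $|\cdot|$, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$.

\begin{definition}[Dependence coefficients]
Put $\phi(0)=1$ and, for $n\ge1$,
\[
\phi(n)=\sup\{|\P(B\mid A)-\P(B)| : A\in\F_{-\infty}^0,\ \P(A)>0,\ B\in\F_n^\infty\}.
\]
The $L_2$-near-epoch dependence ($L_2$-NED) constants of a square integrable functional $\xi$, and an associated norm, are
\[
\nu_\xi(k)=\big\|\xi-\E[\xi\mid\F_{-k}^k]\big\|_2,\qquad N(\xi)=\|\xi\|_2+\sum_{k\ge0}\nu_\xi(k).
\]
\end{definition}

Thus $\nu_\xi(k)$ is the $L_2$-distance from $\xi$ to the $\F_{-k}^k$-measurable vectors. If $\phi(n)\to0$, then $(Z_n)$ is ergodic, and so is the sequence generated by any functional.

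Let $(X_n)$ be a real stationary process with distribution function $F$ and mean $\mu$. Let $F_n$ and $\bar X_n$ be the empirical distribution function and the mean of $X_1,\dots,X_n$. Fix $p\in(0,1)$ and an integer $r\ge1$. The two parameters and their estimators are
\begin{align*}
q&=\inf\{x:F(x)\ge p\}, & q_n&=\inf\{x:F_n(x)\ge p\}=X_{(\lceil np\rceil)},\\
m&=\E|X_0-\mu|^r, & \hat m_n&=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r.
\end{align*}
The conditions on the marginal distribution are labelled as follows:
\begin{align*}
&(M_r) && \E|X_0|^{2r}<\infty,\\
&(C_0) && F\text{ is continuous at }\mu,\\
&(C_1) && F\text{ is differentiable at }q,\text{ with }f:=F'(q)>0,\\
&(L) && F\text{ is Lipschitz in a neighbourhood of }q.
\end{align*}

As in \cite{BK}, $[x]$ is the integer nearest to $x$; ties are rounded up. We write $\Rightarrow$ for weak convergence in the Skorohod space $D_d[0,1]$, and $\BM_\Sigma$ for a Brownian motion with covariance $\min(s,t)\Sigma$, where $\Sigma$ may be singular. The constant $C$ may change from line to line. For identically distributed, square integrable $Y_i$, we have
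\begin{equation}\label{eq:max}
n^{-1/2}\max_{1\le i\le n}|Y_i|\to0\quad\text{in }L_2,
\end{equation}
since the second moment is at most $\varepsilon^2+\E[|Y_1|^2\1_{(|Y_1|>\varepsilon\sqrt n)}]$ for every $\varepsilon>0$. Apart from the ergodic theorem, we quote two textbook results.
\begin{itemize}
\item[(F1)] \emph{Ibragimov's inequality} \cite[\S20, Lemma~1]{Billingsley}. If the real variables $Y,Y'\in L_2$ are measurable with respect to $\F_{-\infty}^j$ and $\F_{j+k}^\infty$ respectively, then $|\Cov(Y,Y')|\le2\phi(k)^{1/2}\|Y\|_2\|Y'\|_2$.
\item[(F2)] \emph{The martingale FCLT.} If $(D_i)$ is a stationary, ergodic, square integrable martingale difference sequence in $\R^d$, then $n^{-1/2}\sum_{i=1}^{[nt]}D_i\Rightarrow\BM_\Sigma(t)$ with $\Sigma=\E[D_0D_0^T]$.
\end{itemize}
For (F2), see \cite[Theorem~23.1]{Billingsley} when $d=1$ and \cite[Theorem~7.1.4]{EK} in general. The conditions of the latter on jumps and on quadratic variation hold by \eqref{eq:max} and the ergodic theorem. By \eqref{eq:max}, it also does not matter how $nt$ is rounded.

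Section~\ref{sec:main} states the theorem and compares it with that of \cite{BK}. Section~\ref{sec:aux} states four auxiliary results, and Section~\ref{sec:proofs} contains all the proofs.

\section{The Bivariate FCLT}\label{sec:main}

The limit is described by
\[
u_i=\begin{pmatrix}X_i-\mu\\ |X_i-\mu|^r-m\\ (p-\1_{(X_i\le q)})/f\end{pmatrix},
\qquad
a=r\,\E\big[(X_0-\mu)^{r-1}\sgn(X_0-\mu)^r\big],
\]
and by a centred normal vector $(U,V,W)^T$ with covariance matrix
\begin{equation}\label{eq:Co}
\tilde\Gamma=\sum_{j\in\Z}\Cov(u_0,u_j).
\end{equation}

\begin{theorem}[bivariate FCLT]\label{thm:main}
Let $(X_n)$ be generated by a functional of the strictly stationary process $(Z_n)$. Assume $(M_r)$, $(C_1)$, $(L)$ and, if $r=1$, $(C_0)$. Assume further:
\begin{itemize}
\item[$(D1)$] $\sum_n\phi(n)^{1/2}<\infty$ and $\sum_k\nu_{X_0}(k)^{1/3}<\infty$;
\item[$(D2)$] if $r>1$, then $\sum_k\nu_{|X_0-\mu|^r}(k)<\infty$.
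\end{itemize}
Put $T_n=(q_n-q,\ \hat m_n-m)^T$ and $T_0=0$. Then the series \eqref{eq:Co} converges absolutely, and
\[
\sqrt n\;t\;T_{[nt]}\Rightarrow\BM_\Gamma(t)\quad\text{in }D_2[0,1],
\]
where
\begin{align*}
\Gamma_{11}&=\Var(W),\\
\Gamma_{22}&=a^2\Var(U)+\Var(V)-2a\Cov(U,V),\\
\Gamma_{12}=\Gamma_{21}&=-a\Cov(U,W)+\Cov(V,W).
\end{align*}
\end{theorem}

\begin{remark}[Comparison with Theorem~3 of \cite{BK}]\leavevmode
\begin{enumerate}
\item \emph{Smoothness.} In \cite{BK}, $F$ is twice differentiable near $q$, with $F'(q)>0$. Then $F'$ is locally bounded, so $(C_1)$ and $(L)$ hold. Conditions $(M_r)$ and $(C_0)$ are unchanged.

\item \emph{Dependence.} In \cite{BK}, the $\phi$-mixing coefficients, written $\beta(n)$ there, are $O(n^{-\kappa})$. The NED constants in $(D1)$ and $(D2)$ are $O(k^{-s})$ and $O(k^{-\gamma})$. The exponents satisfy $\kappa>3$, $s>6$, $\gamma>2$. Our conditions hold as soon as $\kappa>2$, $s>3$, $\gamma>1$. We do not treat the separate variant for absolutely regular $(Z_n)$ in \cite[Corollary~5]{BK}.

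\item \emph{Centring.} In \cite{BK}, $(D2)$ and the covariance are written with $X_i$ in place of $X_i-\mu$. For $\mu=0$, Theorem~\ref{thm:main} therefore contains that statement as printed. It also does so for $r=2$ and any $\mu$, because then $a=0$ and $(X_i-\mu)^2=X_i^2-2\mu X_i+\mu^2$.

For every other $r$, the printed statement has to be read for the centred process. Indeed, let $X_i=\mu+Y_i$ with $\mu>1$ and $Y_i$ independent and uniform on $[-1,1]$. Then $T_n$ does not depend on $\mu$, but the uncentred formula gives $\Gamma_{22}=\Var(X_0^r-r\E[X_0^{r-1}]X_0)$. For $r=1$ this is $0$, while the true value is $\Var|Y_0|=1/12$. For $r\ge3$ it grows like $\binom r2^2\mu^{2r-4}\Var(Y_0^2)$ as $\mu\to\infty$. Theorem~\ref{thm:main} gives the form that is valid for every $\mu$.
\end{enumerate}
\end{remark}

\noindent{\it Idea of the proof.} Put $S_k=u_1+\dots+u_k$ and $A=\left(\begin{smallmatrix}0&0&1\\-a&1&0\end{smallmatrix}\right)$, so that $\Gamma=A\tilde\Gamma A^T$. We show that, almost surely,
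\begin{equation}\label{eq:key}
kT_k=AS_k+o\big(|S_k|+\sqrt k\big)\qquad(k\to\infty).
\end{equation}
The sums $S_k$ are close to a martingale and so satisfy an FCLT. In particular $\max_{k\le n}|S_k|=O_P(\sqrt n)$. Hence the FCLT for the main term of \eqref{eq:key} also controls the error term, uniformly in $k\le n$.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Representations of the two estimators}

Neither representation involves a mixing assumption.

\begin{proposition}\label{prop:q}
Let $(X_n)$ be stationary and ergodic, and assume $(C_1)$. Suppose that, for some $C,\delta>0$,
\begin{equation}\label{eq:var}
\Var\big(F_n(q+h)-F_n(q)\big)\le C|h|^{1/2}/n\qquad(n\ge1,\ |h|\le\delta).
\end{equation}
Then, with $w_n=(p-F_n(q))/f$, almost surely
\[
q_n-q=w_n+o\big(|w_n|+n^{-1/2}\big).
\]
\end{proposition}

\begin{proposition}\label{prop:m}
Let $(X_n)$ be stationary and ergodic with $\E|X_0|^r<\infty$. If $r=1$, assume $(C_0)$. Then almost surely
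\[
\hat m_n=\frac1n\sum_{i=1}^n|X_i-\mu|^r-\big(a+o(1)\big)(\bar X_n-\mu).
\]
\end{proposition}

\subsection{Partial sums and indicators under $L_2$-NED}

\begin{lemma}\label{lem:sums}
Assume $\sum_n\phi(n)^{1/2}<\infty$, and let $\xi$ be an $\R^d$-valued functional with $N(\xi)<\infty$. Then
\begin{itemize}
\item[(i)] $\sum_{j\in\Z}|\Cov(\xi_0,\xi_j)|\le C\|\xi\|_2N(\xi)$, where $C$ depends only on $\phi$;
\item[(ii)] $n^{-1/2}\sum_{i=1}^{[nt]}(\xi_i-\E\xi)\Rightarrow\BM_\Sigma(t)$, where $\Sigma=\sum_{j\in\Z}\Cov(\xi_0,\xi_j)$.
\end{itemize}
\end{lemma}

The last lemma is an $L_2$ version of a standard estimate; compare \cite[Lemma~3.5]{Wendler}.

\begin{lemma}\label{lem:ind}
Under $(L)$ and $(D1)$, the norm $N(\1_{(X_0\le x)})$ is bounded uniformly for $x$ in a neighbourhood of $q$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent{\sf Step 1: Linearisation.}
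For small $|h|$, the functional $\xi=\1_{(X_0\le q+h)}-\1_{(X_0\le q)}$ satisfies $\|\xi\|_2\le C|h|^{1/2}$ by $(L)$, and $N(\xi)\le C$ by Lemma~\ref{lem:ind}. So Lemma~\ref{lem:sums}(i) gives \eqref{eq:var}. Since $(X_n)$ is ergodic, Propositions~\ref{prop:q} and~\ref{prop:m} apply. As $k(\bar X_k-\mu)$ and $kw_k$ are the first and third coordinates of $S_k$, they give \eqref{eq:key}.

\medskip
\noindent{\sf Step 2: The linear term.}
The vector $u_0$ is centred, because $F(q)=p$ by $(C_1)$, and it is square integrable by $(M_r)$. Its coordinates have finite norm $N$ by $(D1)$, $(D2)$ and Lemma~\ref{lem:ind} respectively. For $r=1$, the bound $\nu_{|X_0-\mu|}\le\nu_{X_0}$ replaces $(D2)$. By Lemma~\ref{lem:sums}, the series \eqref{eq:Co} converges absolutely and $n^{-1/2}S_{[nt]}\Rightarrow\BM_{\tilde\Gamma}(t)$. Consequently
\[
n^{-1/2}AS_{[nt]}\Rightarrow\BM_\Gamma(t),\qquad\text{and}\qquad M_n:=n^{-1/2}\max_{k\le n}|S_k|\ \text{ is tight.}
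\]

\noindent{\sf Step 3: The remainder.}
Fix $\varepsilon>0$. By \eqref{eq:key}, there is an almost surely finite $B_\varepsilon$ such that $|kT_k-AS_k|\le B_\varepsilon+\varepsilon(|S_k|+\sqrt k)$ for all $k$. Also $B:=\sup_k|T_k|$ is almost surely finite, by \eqref{eq:key} and because $S_k/k\to0$. Since $|nt-[nt]|\le1$,
\[
\sup_{0\le t\le1}\big|\sqrt n\,t\,T_{[nt]}-n^{-1/2}AS_{[nt]}\big|\le\frac{B+B_\varepsilon}{\sqrt n}+\varepsilon(M_n+1).
\]
As $(M_n)$ is tight and $\varepsilon$ is arbitrary, the left side tends to $0$ in probability. The theorem now follows from Step~2. \qed

\subsection{Proofs of Auxiliary Results}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
For real $t\ge1$ and $0<h\le\delta$, let
\[
Q(t,h)=\frac{\#\{1\le i\le t:\ q<X_i\le q+h\}}{th}.
\]
By $(C_1)$, $\E Q(t,h)\to f$ as $t\to\infty$ and $h\to0$. By \eqref{eq:var}, $\Var Q(t,h)\le Ct^{-1}h^{-3/2}$.

Fix $\theta>1$, and let $I$ be the set of pairs of integers $j,k\ge0$ with $k\le\frac35j+2$ and $\theta^{-k}\le\delta$. Then
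\[
\sum_{(j,k)\in I}\Var Q(\theta^j,\theta^{-k})\le C\sum_{j\ge0}(j+3)\,\theta^{3-j/10}<\infty.
\]
So the squared deviations of these variables from their means are almost surely summable. Hence, almost surely, $Q(\theta^j,\theta^{-k})\to f$ as $j,k\to\infty$ within $I$.

Given $n$ and a small $h\ge n^{-3/5}$, choose $j,k$ with $\theta^j\le n<\theta^{j+1}$ and $\theta^{-k-1}<h\le\theta^{-k}$. Then $k<\frac35(j+1)$, so $(j,k+1)$ and $(j+1,k)$ lie in $I$. The numerator of $Q$ is nondecreasing in both arguments, which gives
\[
\theta^{-2}\,Q(\theta^j,\theta^{-k-1})\le Q(n,h)\le\theta^2\,Q(\theta^{j+1},\theta^{-k}).
\]
Letting $\theta\downarrow1$ along a sequence, we find that, almost surely, $Q(n,h)\to f$ as $n\to\infty$ and $h\to0$ subject to $h\ge n^{-3/5}$. For $0\le h<n^{-3/5}$, monotonicity gives
\[
0\le F_n(q+h)-F_n(q)\le n^{-3/5}Q(n,n^{-3/5})=o(n^{-1/2}).
\]
The same argument applies to the intervals $(q-h,q]$. Thus, on one event of probability one,
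\begin{equation}\label{eq:local}
F_n(q+h_n)-F_n(q)=fh_n+o\big(|h_n|+n^{-1/2}\big)\quad\text{for every real sequence }h_n\to0.
\end{equation}

It remains to invert. By the ergodic theorem, $w_n\to0$ almost surely. Fix $\varepsilon>0$ and put $e_n=\varepsilon(|w_n|+n^{-1/2})$. Since $F_n(q)+fw_n=p$, taking $h_n=w_n\pm e_n$ in \eqref{eq:local} gives
\[
F_n(q+w_n\pm e_n)=p\pm fe_n+o(e_n).
\]
For large $n$, therefore, $F_n(q+w_n-e_n)<p<F_n(q+w_n+e_n)$, and so $|q_n-q-w_n|\le e_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:m}]
Let $G_n(y)=\frac1n\sum_{i=1}^n|X_i-\mu-y|^r$, $G(y)=\E|X_0-\mu-y|^r$ and $y_n=\bar X_n-\mu$, so that $\hat m_n=G_n(y_n)$. Dominated convergence gives $G'(0)=-a$; for $r=1$ this uses $(C_0)$. By the ergodic theorem, almost surely $y_n\to0$ and $G_n(y)\to G(y)$ for all rational $y$. As $G_n$ is convex, for rational $\varepsilon>0$ and $0<|y_n|\le\varepsilon$ we have
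\[
\frac{G_n(0)-G_n(-\varepsilon)}{\varepsilon}\le\frac{G_n(y_n)-G_n(0)}{y_n}\le\frac{G_n(\varepsilon)-G_n(0)}{\varepsilon}.
\]
Both bounds tend to $-a$ as $n\to\infty$ and then $\varepsilon\to0$. Hence $G_n(y_n)=G_n(0)-(a+o(1))y_n$, which also holds trivially when $y_n=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Centring increases neither $\|\xi\|_2$ nor $N(\xi)$, so assume $\E\xi=0$. For $\ell\ge0$, put
\[
\Delta(\ell)=\|\E_{-\ell}\,\xi\|_2+\|\xi-\E_\ell\,\xi\|_2 .
\]
Both terms are nonincreasing in $\ell$. Let $\xi'=\E[\xi\mid\F_{-k}^k]$. Applying (F1) to each coordinate $Y'$ of $\xi'$ and to $Y=\E_{-2k}Y'$, for which $\Cov(Y,Y')=\|Y\|_2^2$, gives $\|\E_{-2k}\xi'\|_2\le2\phi(k)^{1/2}\|\xi\|_2$. Hence $\Delta(2k)\le2\nu_\xi(k)+2\phi(k)^{1/2}\|\xi\|_2$, and
\begin{equation}\label{eq:Delta}
\sum_{\ell\ge0}\Delta(\ell)\le CN(\xi).
\end{equation}

(i) For $j\ge0$ and $\ell=\lfloor j/2\rfloor$, stationarity and the Cauchy--Schwarz inequality give
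\[
\big|\E[\xi_0\xi_j^T]\big|=\big|\E[\xi_0(\E_\ell\xi_j)^T]+\E[(\xi_0-\E_\ell\xi_0)\xi_j^T]\big|\le\|\xi\|_2\,\Delta(\ell).
\]
Negative lags give the transposed matrices. Summing over $j$ and using \eqref{eq:Delta} proves (i).

(ii) By \eqref{eq:Delta}, the series $R_i=\sum_{j\in\Z}(\E_i\xi_j-\1_{(j\le i)}\xi_j)$ converges absolutely in $L_2$. Put
\[
D_i=\xi_i+R_i-R_{i-1}=\sum_{j\in\Z}(\E_i\xi_j-\E_{i-1}\xi_j).
\]
The sequences $(R_i)$ and $(D_i)$ are generated by square integrable functionals, so they are stationary and ergodic. The last expression shows that the $D_i$ are martingale differences. Moreover,
\[
\sum_{i=1}^k\xi_i=\sum_{i=1}^kD_i+R_0-R_k .
\]
By \eqref{eq:max} and (F2), the convergence in (ii) holds with covariance $\E[D_0D_0^T]$. Since $\|R_0-R_n\|_2$ is bounded, this matrix is the limit of the covariance matrices of $n^{-1/2}\sum_{i=1}^n\xi_i$. By (i), that limit is $\Sigma$.
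\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
By $(L)$, and because probabilities are at most one, $\P(|X_0-x|\le\varepsilon)\le C\varepsilon$ for all $x$ near $q$ and all $\varepsilon>0$. Let $X'=\E[X_0\mid\F_{-k}^k]$ and $\xi=\1_{(X_0\le x)}$. The indicators $\xi$ and $\1_{(X'\le x)}$ can differ only if $|X_0-x|\le|X_0-X'|$. Hence
\[
\nu_\xi(k)^2\le\P(|X_0-x|\le\varepsilon)+\P(|X_0-X'|>\varepsilon)\le C\varepsilon+\nu_{X_0}(k)^2/\varepsilon^2 .
\]
Take $\varepsilon=\nu_{X_0}(k)^{2/3}$, or let $\varepsilon\to0$ if this is zero. We obtain $\nu_\xi(k)\le C\nu_{X_0}(k)^{1/3}$ with $C$ independent of $x$, and this is summable by $(D1)$.
\end{proof}

\end{document}
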